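\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Orders Disagree:\\ Machine Teaching of Representations\\ with Approximately Shared Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No example can separate two representations of the same concept. The Greedy protocol for teaching representations separates them by a preference order, which teacher and learner must share exactly. We show that approximate agreement is enough, for concepts that are total functions and witnesses that are arbitrary finite sets of labelled examples. Greedy teaches the $i$-th representation by one of its first $i$ consistent witnesses. If the ranks given by teacher and learner differ by at most $\ell$, a deterministic and error-free protocol teaches it by one of its first $(i+\ell)\,\ell^{o(1)}$ consistent witnesses, whatever the size of the language, and $i+\ell$ is necessary in the worst case. If the disagreement at rank $i$ is $O(i^\alpha)$ for a fixed $\alpha<1$, the bound is $i^{1+o(1)}$. The same argument shows that the uncertainty graphs $U_{N,\ell}$ of Haramaty and Sudan have chromatic number $\ell^{1+o(1)}$, uniformly in $N>\ell$. This answers their question of whether that number grows with $N$. We do not claim that the protocols are efficient, and for infinite languages they are obtained by compactness. Disagreement by a constant factor remains open.
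\end{abstract}

\section{Introduction}
\label{sec-intro}

In \emph{machine teaching}, a teacher selects a set of labelled examples, called a witness, from which a learner has to recover a target \cite{goldman}. Witnesses can be much smaller when the learner prefers some hypotheses to others and the teacher knows these preferences \cite{gao,telle}. Ferri et al.~\cite{ferri} observed that the preferences really apply to \emph{representations}, such as formulas or programs, and that a concept usually has many of them. Their Greedy protocol goes through the representations in order of preference and gives each one the first consistent witness still available. Later work bounded the witnesses that Greedy needs and compared them with those of an optimal matching \cite{havardstun,simon,simontelle}.

Greedy assumes that teacher and learner order the representations in exactly the same way, and redundancy makes this assumption essential. Suppose the teacher finds $a\wedge b$ slightly simpler than $b\wedge a$, and the learner thinks the opposite. Each will reserve the earlier witness for a different formula. No further example can expose the misunderstanding, since the formulas agree everywhere. Yet two agents that formed their preferences separately can only be expected to agree approximately.

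Can representations still be taught with small witnesses? Say that no representation changes its rank by more than $\ell$ places between the two orders. If the teacher conveys the rank of the target, the learner is left with at most $2\ell+1$ candidates, so it seems that a few more bits should suffice. The difficulty is that the teacher does not know exactly what these candidates are. The alphabetical position of the target in the teacher's list of candidates does not identify it in the learner's list. Spelling out the target works, but its cost depends on the size of the language, even for the teacher's favourite representation.

This obstacle is known from compression with uncertain priors. Juba et al.~\cite{juba} overcome it with shared randomness. Haramaty and Sudan \cite{hs} studied deterministic protocols and isolated the following case. Two parties rank $N$ items, their ranks differ by at most $\ell$, and one party must tell the other its top item. The number of messages needed is governed by the chromatic number of their \emph{uncertainty graph} $U_{N,\ell}$. They showed that $O(\log^*N)$ bits suffice for fixed $\ell$, and that the cost is unbounded for senders who inspect only a bounded initial part of their ranking. They left open whether any dependence on $N$ is needed in general. Golowich \cite{golowich} sharpened the bounds for related graphs, using the local colourings of Erd\H{o}s et al.~\cite{erdos}. All the deterministic upper bounds that we know of grow with $N$.

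We remove the dependence on $N$. In Section~\ref{sec-comp} we give a protocol, which we call Robust, whose guarantee is within a factor depending only on $\ell$ of the guarantee of Greedy with a shared order. On a sufficiently large domain this costs at most one extra example. Robust also tolerates a disagreement of $O(i^\alpha)$ places at rank $i$, for any fixed $\alpha<1$ (Theorem~\ref{thm-teach}). For the problem of Haramaty and Sudan we find that the deterministic cost is $(1+o(1))\log\ell$ bits, for all $N>\ell$ (Corollary~\ref{cor-graph}).

These results follow from one colouring theorem, proved in Section~\ref{sec-counters}. We label the representations by counters whose digits change slowly when the preferences change. We start with a counter whose range is the size of the language, and repeatedly replace it by one that has a smaller range and is allowed to change faster. The number of digits stays the same throughout this descent, so its length does not appear in the final bound. Two ingredients are classical: breaking symmetry by a distinguished binary position, as in Cole and Vishkin \cite{cole}, and colouring by lengths of longest paths, as in the Gallai--Roy theorem \cite{roy}. Section~\ref{sec-disc} discusses what the method leaves open.

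\section{Machine Teaching definitions}
\label{sec-defs}

Let $X$ be a finite or countable domain and $Y$ a set of labels. A \emph{language} is a finite or countable set $R$ of representations, where each $r\in R$ denotes a concept $[r]:X\to Y$, which is a total function. Two representations are \emph{synonyms} if they denote the same concept. A \emph{witness} is a finite set of labelled examples. It is consistent with $r$ if $[r]$ gives each of its inputs the stated label.

Teacher and learner share a list $S_1,S_2,\ldots$ of the finite subsets of $X$, for instance by increasing size. The \emph{index} of a witness is the number $k$ such that its set of inputs is $S_k$. Witnesses are ordered by index, with ties broken in any fixed way. Every representation has exactly one consistent witness of each index, so the index is also the position of the witness among those consistent with the target.

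An \emph{order} on $R$ is a bijection $\pi$ from $R$ to $\{1,\ldots,|R|\}$, or to the positive integers if $R$ is infinite. We call $\pi(r)$ the \emph{rank} of $r$. When Greedy reaches the representation of rank $i$, at most $i-1$ witnesses have been taken. It therefore uses an index of at most $i$, with equality when all representations are synonyms. This is the guarantee we want to keep.

Let $\ell\ge1$ be an integer and let $0\le\alpha<1$. Two orders $\pi,\sigma$ are \emph{$(\ell,\alpha)$-close} if
\[
|\pi(r)-\sigma(r)|\le \ell\cdot\max\{\pi(r),\sigma(r)\}^{\alpha}\qquad\text{for all } r\in R .
\]
For $\alpha=0$ this says that no rank changes by more than $\ell$. A \emph{protocol} consists of a teacher mapping $T$ and a learner mapping $L$, which may depend on $R$, $\ell$ and $\alpha$. The teacher sees only its own order $\pi$ and the target $r$, and produces a witness $T(\pi,r)$ consistent with $r$. The learner sees only its own order $\sigma$ and the witness. The protocol is \emph{$(\ell,\alpha)$-robust} if
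\[
L(\sigma,T(\pi,r))=r\qquad\text{whenever $\pi$ and $\sigma$ are $(\ell,\alpha)$-close.}
\]
There is no randomness, no interaction and no error. If $X$ is finite, there may be too few witnesses for all targets. As in \cite{ferri}, we then let $T$ be partial, and an upper bound on the index applies to the targets for which it is at most $2^{|X|}$.

Logarithms are in base 2. For $a\ge4$ we write
\[
\eta(a)=2^{\sqrt{\log a\,\log\log a}} .
\]
This function is increasing, it is greater than 2, and $\eta(a)=a^{o(1)}$ as $a\to\infty$.

\section{Formal comparisons}
\label{sec-comp}

Greedy is not even $(1,0)$-robust. If all representations are synonyms and the learner exchanges ranks $2j-1$ and $2j$ for each $j$, then every exchanged target is misidentified. The same languages give a lower bound for all protocols.

\begin{theorem}
\label{thm-lower}
Let $R$ consist of at least $i+\ell$ synonyms. An $(\ell,0)$-robust protocol that teaches all targets of rank at most $i$ uses an index of at least $i+\ell$ for some order and some such target.
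\end{theorem}

\begin{proof}
Fix the learner's order $\sigma$. Each of its first $i+\ell$ representations can be brought to a rank of at most $i$ by moving it forward at most $\ell$ places, and the resulting order is $(\ell,0)$-close to $\sigma$. The learner must therefore decode these $i+\ell$ targets from distinct witnesses. All these witnesses are consistent with one concept, so their indices are distinct.
\end{proof}

Our upper bounds come from the next theorem. A \emph{view} on a set $U$ of \emph{names} is a function $f:U\to[0,\infty)$. We think of $f(x)$ as measuring how far $x$ is from being a candidate for the target. We write
\[
A_t(f)=\{x\in U: f(x)\le t\},\qquad \|f-g\|=\sup_{x\in U}|f(x)-g(x)| .
\]
Thus $A_t(f)\subseteq A_{t+\rho}(g)$ whenever $\|f-g\|\le\rho$.

\begin{theorem}
\label{thm-colour}
For every integer $d\ge1$ there is a constant $c$ with the following property. Let $a\ge4$, let $U$ be any set, and let $V$ be any set of views on $U$ such that
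\begin{equation}
\label{eq-growth}
|A_t(f)|\le a\,t^d\qquad\text{for all } f\in V \text{ and } t\ge1 .
\end{equation}
Then the pairs $(f,x)$ with $f\in V$ and $x\in A_1(f)$ can be coloured with at most $a\,\eta(a)^c$ colours, so that $(f,x)$ and $(g,y)$ get different colours whenever $x\ne y$ and $\|f-g\|\le2$.
\end{theorem}

The proof is in Section~\ref{sec-counters}. We use the theorem to define Robust.

\begin{theorem}
\label{thm-teach}
For every $0\le\alpha<1$ there is a constant $c_\alpha$ such that, for every language $R$ and every $\ell$, some $(\ell,\alpha)$-robust protocol teaches the representation of rank $i$ in the teacher's order by a witness of index at most
\[
m\cdot\eta(4\ell m^{\alpha})^{c_\alpha},\qquad\text{where } m=i+\ell^{1/(1-\alpha)} .
\]
For $\alpha=0$ this is $(i+\ell)\,\eta(4\ell)^{c_0}$. For fixed $\ell$ and $\alpha$ it is $i^{1+o(1)}$.
\end{theorem}

\begin{proof}
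Put $\gamma=1/(1-\alpha)$ and $d=\lceil\gamma\rceil$. For an order $\pi$ and an integer $b\ge1$, define a view on $R$ by
\[
f_{\pi,b}(r)=\bigl|\,\pi(r)^{1-\alpha}/\ell-b\,\bigr| .
\]
For $i\ge j\ge1$ we have $i^{1-\alpha}-j^{1-\alpha}\le(i-j)\,i^{-\alpha}$. Hence $\|f_{\pi,b}-f_{\sigma,b}\|\le1$ when $\pi$ and $\sigma$ are $(\ell,\alpha)$-close.

For $t\ge1$, the ranks of the members of $A_t(f_{\pi,b})$ lie between $(\ell\max\{b-t,0\})^\gamma$ and $(\ell(b+t))^\gamma$. Since $b+t\le2bt$, this interval has length at most
\[
2\ell t\cdot\gamma\,(\ell(b+t))^{\gamma-1}\le\gamma2^{\gamma}\ell^\gamma b^{\gamma-1}t^\gamma .
\]
So for fixed $b$ the views $f_{\pi,b}$ satisfy \eqref{eq-growth} with $a_b=\gamma2^{\gamma+1}\ell^\gamma b^{\gamma-1}\ge4$. Theorem~\ref{thm-colour} gives a colouring $\chi_b$ with values in $\{1,\ldots,K_b\}$, where $K_b=\lfloor a_b\,\eta(a_b)^c\rfloor$.

For an order $\pi$ and a target $r$, let $b=\lceil\pi(r)^{1-\alpha}/\ell\rceil$, so that $r\in A_1(f_{\pi,b})$. The teacher sends the witness consistent with $r$ that has index
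\[
k(\pi,r)=K_1+\cdots+K_{b-1}+\chi_b(f_{\pi,b},r).
\]
The learner reads the index $k$ from the inputs of the witness. It outputs any $r'$ such that $k(\pi',r')=k$ for some order $\pi'$ that is $(\ell,\alpha)$-close to $\sigma$. The target is one such representation. For any such $r'$, the index determines both $b$ and the colour, and $\|f_{\pi,b}-f_{\pi',b}\|\le2$. Hence $r'=r$.

Finally, $k(\pi,r)\le bK_b$, and $\ell b\le i^{1-\alpha}+\ell\le2m^{1-\alpha}$. This gives $ba_b=O(m)$ and $a_b=O(\ell m^\alpha)$, with constants depending only on $\alpha$. They are absorbed in the exponent $c_\alpha$.
\end{proof}

We can also count examples, as in the classical teaching dimension. Let $X$ be finite, with its subsets listed by increasing cardinality, and let $t(i)$ be the least $t$ with $\sum_{j\le t}\binom{|X|}{j}\ge i$. With a shared order, Greedy uses at most $t(i)$ examples at rank $i$ (compare \cite{simontelle}).

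\begin{corollary}
For every $\ell$ there is a constant $C_\ell$ such that the protocol of Theorem~\ref{thm-teach} with $\alpha=0$ uses at most $t(i)+1$ examples at rank $i$, provided $|X|\ge C_\ell\,(t(i)+1)$.
\end{corollary}

\begin{proof}
The index is at most $Ci$, where $C=(1+\ell)\,\eta(4\ell)^{c_0}$. Take $C_\ell=C+1$. Then $\binom{|X|}{j+1}\ge C\binom{|X|}{j}$ for all $j\le t(i)$, so at least $Ci$ subsets have at most $t(i)+1$ elements.
\end{proof}

The uncertainty graph $U_{N,\ell}$ of \cite{hs} has as vertices the orders on $N$ items. Two orders are adjacent if they are $(\ell,0)$-close and have different top items.

\begin{corollary}
\label{cor-graph}
There is an absolute constant $c$ such that, for all $N>\ell\ge1$, the chromatic number of $U_{N,\ell}$ lies between $\ell+1$ and $4\ell\,\eta(4\ell)^c$.
\end{corollary}

\begin{proof}
Rotating the first $\ell+1$ items of an order gives a clique. For the upper bound, take $\alpha=0$ in the proof of Theorem~\ref{thm-teach}, so that $a_1=4\ell$. Give an order $\pi$ with top item $r$ the colour $\chi_1(f_{\pi,1},r)$.
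\end{proof}

\section{Slow counters}
\label{sec-counters}

In this section we prove Theorem~\ref{thm-colour}. By the de Bruijn--Erd\H{o}s theorem \cite{debruijn}, a graph is $K$-colourable, for finite $K$, if all its finite subgraphs are. A finite set of pairs $(f,x)$ involves finitely many views and names. Restricting these views to these names preserves \eqref{eq-growth} and does not increase distances. So we may assume that $U$ and $V$ are finite. From now on all views belong to $V$.

Fix a linear order $<$ on $U$, which we think of as alphabetical. It has no relation to the views. Intervals $[x,y]$ of names are closed intervals in this order. A set of names \emph{pierces} a family of intervals if it meets each of them. We use the standard fact that a finite family with at most $p$ pairwise disjoint intervals is pierced by at most $p$ of its endpoints: repeatedly choose the least right endpoint of an interval not yet pierced.

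An \emph{$(n,D,M)$-counter} consists of real \emph{digits} $u_0(f,x),\ldots,u_{D-1}(f,x)\in[0,M]$, defined for $f\in V$ and $x\in A_n(f)$, with two properties.
\begin{description}
\item[Slow.] For all $j$ and all $x\in A_n(f)\cap A_n(g)$,
\[
|u_j(f,x)-u_j(g,x)|\le\|f-g\|/n .
\]
\item[Increasing.] For all $x<y$ in $A_n(f)$ there is a $j$ such that
\[
u_j(f,y)\ge u_j(f,x)+1\quad\text{and}\quad u_i(f,y)\ge u_i(f,x)\ \text{ for all } i>j .
\]
\end{description}
As in an odometer, the lower digits may drop when a higher digit advances. The \emph{lead} of a pair $x<y$ in $A_n(f)$ is the largest $j$ with $u_j(f,y)\ge u_j(f,x)+1$. By the second property it exists, and no higher digit decreases from $x$ to $y$.

\begin{lemma}
\label{lem-lead}
If $x<y$ has lead $j$ in the view $f$, then every pair in $[x,y]\cap A_n(f)$ has lead at most $j$, and $u_j(f,\cdot)$ is nondecreasing on this set.
\end{lemma}

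\begin{proof}
Let $k\ge j$ be the largest lead of a pair in the set. Then $u_k(f,\cdot)$ is nondecreasing on the set, and it increases by at least 1 on some pair. So $u_k(f,y)\ge u_k(f,x)+1$, and $k=j$.
\end{proof}

\subsection{Pivots}

We first use a counter to choose a place inside every interval, in such a way that overlapping intervals and nearby views lead to few different choices.

Fix $\rho>0$. A \emph{span} is a triple $(h,x,y)$ with $x<y$ in $A_{2\rho}(h)$. It is a \emph{gap} if no name of $A_{2\rho}(h)$ lies strictly between $x$ and $y$. When we speak of spans being disjoint or pierced, we mean their intervals $[x,y]$.

\begin{lemma}
\label{lem-pivot}
Suppose there is an $(n',D',M')$-counter with $M'\ge1$ and $n'\ge20\rho$, and let
\begin{equation}
\label{eq-lambda}
\Lambda=\bigl(30D'(\log M'+3)\bigr)^{D'} .
\end{equation}
Then each span $(h,x,y)$ can be assigned a gap $(h,x',y')$ with $[x',y']\subseteq[x,y]$, called its \emph{pivot}, so that the following holds. If a family of spans has all its views within distance $\rho$ of one view $f$, and contains at most $p$ pairwise disjoint spans, then its pivots are pierced by at most $\Lambda p$ names.
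\end{lemma}

\begin{proof}
\emph{Refining a span.} A gap is its own refinement. Let $(h,x,y)$ be any other span, let $j$ be its lead, and write $u=u_j(h,\cdot)$. By Lemma~\ref{lem-lead}, $u$ is nondecreasing on $[x,y]\cap A_{n'}(h)$. Since $u(y)-u(x)\ge1$, the set
\[
J=\{k\in\mathbb Z:\ u(x)\le k/2 \text{ and } (k+1)/2\le u(y)\}
\]
is a nonempty interval of integers in $[0,2M']$. Choose the $k\in J$ that is divisible by the highest power of two, taking $k=0$ if $0\in J$. Divide $[k/2,(k+1)/2]$ into three closed intervals $I_1,I_2,I_3$ of length $1/6$.

If $I_1$ or $I_3$ contains no value that $u$ takes on $[x,y]\cap A_{2\rho}(h)$, then $u$ jumps over it across a gap $(h,x',y')$, and we take such a gap as the refinement. Otherwise choose $x',y'\in[x,y]\cap A_{2\rho}(h)$ with $u(x')\in I_1$ and $u(y')\in I_3$, and take $(h,x',y')$. In this case $u(y')-u(x')\le1/2$, so by Lemma~\ref{lem-lead} the lead has decreased. In both cases
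\begin{equation}
\label{eq-cover}
[u(x'),u(y')]\supseteq I_e\qquad\text{for some } e\in\{1,2,3\}.
\end{equation}
Fix such an $e$ and call $(j,k,e)$ the \emph{type} of the span. After $D'$ refinements we have reached a gap, and this is the pivot.

Now fix $f$, and consider only views within distance $\rho$ of $f$. All endpoints of their spans lie in $Z=A_{3\rho}(f)$, and $Z\subseteq A_{4\rho}(h)\subseteq A_{n'}(h)$ for each such view $h$. By slowness, a digit of a name in $Z$ differs by at most $2\rho/n'\le1/10$ between any two of these views.

The given family is pierced by at most $p$ names of $Z$. It is therefore enough to prove the following claim and apply it $D'$ times: \emph{for every $z\in Z$, the refinements of the spans containing $z$ are pierced by at most $30D'(\log M'+3)$ names of $Z$.} Spans that are already gaps are pierced by $z$ itself, so we consider the others.

\emph{There are few types.} Fix $j$. For a span $(h,x,y)$ of lead $j$ that contains $z$, we have $u_j(h,x)\le u_j(h,z)\le u_j(h,y)$. So its interval $J$ contains an integer $s$ within distance 2 of $2u_j(h,z)$, and hence within distance $2.2$ of $2u_j(f,z)$. There are at most five possible values of $s$.

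Suppose the chosen $k$ is nonzero, and let $2^v\le2M'$ be the highest power of two dividing it. Neither $k-2^v$ nor $k+2^v$ is in $J$, because both are divisible by $2^{v+1}$. So $k$ is obtained by rounding $s$ up or down to a multiple of $2^v$. This leaves at most $1+10(\log M'+2)$ values of $k$. The number of types is thus at most
\[
3D'\bigl(1+10(\log M'+2)\bigr)\le30D'(\log M'+3)-1 .
\]

\emph{Refinements of the same type intersect.} Let $(h_1,x_1,y_1)$ and $(h_2,x_2,y_2)$ contain $z$ and have the same type $(j,k,e)$. Suppose their refinements are disjoint, say $y_1'<x_2'$. By \eqref{eq-cover},
\[
u_j(h_1,y_1')\ge u_j(h_2,x_2')+1/6 .
\]
Let $w=\max\{y_1',x_2\}\in Z$. Since $x_2\le z\le y_1$, the name $w$ lies in both original spans, and $y_1'\le w\le x_2'$. Lemma~\ref{lem-lead} gives
\[
u_j(h_1,y_1')\le u_j(h_1,w)\le u_j(h_2,w)+1/10\le u_j(h_2,x_2')+1/10,
\]
a contradiction. So the refinements of each type intersect pairwise, and one of their endpoints pierces them all. This proves the claim.
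\end{proof}

\subsection{From one counter to the next}

The next lemma builds a new counter from an old one. The new counter does not keep any of the old digits. They serve only to choose pivots, which determine where the new digits may drop.

\begin{lemma}
\label{lem-descent}
Let $n,D,q$ be positive integers. Suppose there is an $(n',D',M')$-counter with $M'\ge1$, and let $\Lambda$ be as in \eqref{eq-lambda}. If
\begin{equation}
\label{eq-descent}
n'\ge20Dqn\qquad\text{and}\qquad\Bigl(\frac{q}{2\Lambda}\Bigr)^{D}>a\,(2Dqn)^d ,
\end{equation}
then there is an $(n,D,q)$-counter.
\end{lemma}

\begin{proof}
Take the pivots of Lemma~\ref{lem-pivot} with $\rho=Dqn$. A \emph{step} is a triple $(g,x,y)$ with $x<y$ in $A_n(g)$. A \emph{walk} is a nonempty sequence of steps of the form
\[
(g_1,x_0,x_1),\ (g_2,x_1,x_2),\ \ldots,\ (g_m,x_{m-1},x_m).
\]
Its \emph{drift} is $\sum_{i<m}\|g_i-g_{i+1}\|$. There are only finitely many walks, since the names increase along a walk.

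\emph{Marking steps.} Every step is \emph{$0$-marked}. For $0\le j<D$, call a walk \emph{$j$-heavy} if its drift is at most $qn$ and at least $q$ of its steps are $j$-marked. All names of such a walk lie in $A_{n+qn}(g_1)\subseteq A_{2\rho}(g_1)$. Hence $(g_1,x_0,x_m)$ is a span, and its pivot lies inside the interval of one step of the walk. A step is \emph{$(j+1)$-marked} if it arises in this way from some $j$-heavy walk. In particular, every $j$-heavy walk has a $(j+1)$-marked step.

\emph{No step is $D$-marked.} Fix a view $f$. Let $\tau_j(t)$ be the least number of names that pierce all $j$-marked steps whose view is within distance $t$ of $f$. We show that
\begin{equation}
\label{eq-thin}
\tau_{j+1}(t)\le\frac{2\Lambda}{q}\,\tau_j(t+qn)\qquad\text{whenever } 0\le t\le\rho-qn .
\end{equation}
Each $(j+1)$-marked step counted on the left comes from a $j$-heavy walk whose views are all within distance $t+qn$ of $f$. Let $P$ be a set of $\tau_j(t+qn)$ names that pierces the $j$-marked steps of all these walks. A name lies in at most two steps of any one walk, so the span of each walk contains at least $q/2$ names of $P$. Thus at most $2|P|/q$ of these spans are pairwise disjoint. By Lemma~\ref{lem-pivot}, their pivots are pierced by at most $2\Lambda|P|/q$ names. These names also pierce the steps containing the pivots, which proves \eqref{eq-thin}.

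Now $\tau_0(\rho)\le|A_{n+\rho}(f)|\le a(2\rho)^d$ by \eqref{eq-growth}. Applying \eqref{eq-thin} $D$ times and then \eqref{eq-descent}, we get
\[
\tau_D(0)\le(2\Lambda/q)^D\,a\,(2\rho)^d<1 .
\]
So no step with view $f$ is $D$-marked, and $f$ was arbitrary.

Define the \emph{level} of a step as the largest $j$ for which it is $j$-marked. Levels lie in $\{0,\ldots,D-1\}$. Call a walk a \emph{$j$-walk} if all its steps have level at most $j$. Such a walk has no $(j+1)$-marked step, so it is not $j$-heavy. Therefore:
\begin{equation}
\label{eq-short}
\text{a $j$-walk of drift at most $qn$ has fewer than $q$ steps of level $j$.}
\end{equation}

\emph{The new digits.} The \emph{$j$-score} at $f$ of a $j$-walk with last view $g_m$ is
\[
(\text{number of its steps of level } j)\;-\;\frac{\text{drift}+\|g_m-f\|}{n} .
\]
For $x\in A_n(f)$, let $u_j(f,x)$ be the maximum of $0$ and the $j$-scores at $f$ of all $j$-walks whose last name is $x$.

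To bound the digits, cut a $j$-walk from left to right into maximal pieces of drift at most $qn$. Suppose there are $p$ pieces. Each piece except the last, together with the change of view that follows it, contributes more than $qn$ to the drift. By \eqref{eq-short}, the score is at most $pq-(p-1)q=q$. So all digits lie in $[0,q]$.

The digits are slow, because replacing $f$ by $g$ changes every score by at most $\|f-g\|/n$.

Finally, let $x<y$ in $A_n(f)$, and let $j$ be the level of the step $(f,x,y)$. For $i\ge j$, appending this step to an $i$-walk that ends at $x$ gives an $i$-walk that ends at $y$. Its $i$-score at $f$ rises by 1 if $i=j$ and is unchanged if $i>j$. The step on its own has $j$-score 1 at $f$. Hence $u_j(f,y)\ge u_j(f,x)+1$, and $u_i(f,y)\ge u_i(f,x)$ for $i>j$. The counter is increasing.
\end{proof}

\subsection{Removing the dependence on the number of names}

\begin{lemma}
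\label{lem-all}
There is an integer $n_d$, depending only on $d$, such that an $(n,2d+2,n)$-counter exists for every integer $n\ge\max\{a,n_d\}$.
\end{lemma}

\begin{proof}
Put $D=2d+2$ and $\Lambda(n)=\bigl(30D(\log(20Dn^2)+3)\bigr)^D$. Since $\Lambda(n)$ is polylogarithmic in $n$, we can choose $n_d$ so that
\[
n>(2\Lambda(n))^D(2D)^d\qquad\text{for all } n\ge n_d .
\]
We use downward induction on $n$. If $n\ge|U|$, let $u_0(f,x)$ be the position of $x$ in $(U,<)$ and let all other digits be 0. This is a counter as required.

For smaller $n$, put $n'=20Dn^2>n$. By induction there is an $(n',D,n')$-counter. Since $a\le n$ and $n\ge n_d$,
\[
\Bigl(\frac{n}{2\Lambda(n)}\Bigr)^{D}>(2D)^d\,n^{2d+1}\ge a\,(2Dn^2)^d .
\]
So Lemma~\ref{lem-descent} applies with $q=n$.
\end{proof}

The parameters no longer involve $|U|$. One more application of Lemma~\ref{lem-descent}, this time with more digits of smaller range, makes the number of colours nearly linear in $a$.

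\begin{proof}[Proof of Theorem~\ref{thm-colour}]
All implied constants depend only on $d$. For a constant $\kappa\ge1$ to be chosen, put
\[
E=\Bigl\lceil\sqrt{\log a/\log\log a}\,\Bigr\rceil,\qquad D=E+d,\qquad q=\bigl\lceil a^{1/E}(\log a)^\kappa\bigr\rceil ,
\]
and let $n'=\max\{\lceil a\rceil,n_d,80Dq\}$. By Lemma~\ref{lem-all} there is an $(n',2d+2,n')$-counter. Since $\log n'=O(\kappa\log a)$, its value of $\Lambda$ is $O\bigl((\kappa\log a)^{2d+2}\bigr)$.

We apply Lemma~\ref{lem-descent} with $n=4$. The first condition in \eqref{eq-descent} holds by the choice of $n'$. The second reads $q^E>a\,(2\Lambda)^D(8D)^d$. As $D\le(d+1)E$ and $8D\le(16(d+1))^E$, it follows from
\[
(\log a)^\kappa>(2\Lambda)^{d+1}\,(16(d+1))^d .
\]
Since $\log a\ge2$, this holds for all $a\ge4$ once $\kappa$ is large enough in terms of $d$. So there is a $(4,D,q)$-counter. Give $(f,x)$ the colour
\[
\bigl(\lfloor2u_0(f,x)\rfloor,\ \ldots,\ \lfloor2u_{D-1}(f,x)\rfloor\bigr).
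\]

Let $x\in A_1(f)$ and $y\in A_1(g)$ be distinct, with $\|f-g\|\le2$. Both names lie in $A_4(f)$, so $|u_j(f,x)-u_j(f,y)|\ge1$ for some $j$. By slowness, $|u_j(f,y)-u_j(g,y)|\le1/2$. Hence $|2u_j(f,x)-2u_j(g,y)|\ge1$, and the two colours differ.

The number of colours is at most
\[
(2q+1)^D\le a^{1+d/E}\,\bigl(6(\log a)^\kappa\bigr)^{E+d}=a\cdot2^{O(\sqrt{\log a\,\log\log a})} . \qedhere
\]
\end{proof}

\section{Discussion}
\label{sec-disc}

Teaching representations does not require identical preferences. For total concepts and bounded displacement, the worst-case guarantee of Greedy survives up to a constant factor in the index, however large or redundant the language is. Robust lets the choice of inputs carry a code. Any protocol that tells synonyms apart must do so, Greedy included, because the labels are the same for all of them. Unlike Greedy, Robust takes no advantage of labels when they do differ, so our comparison is with the worst-case guarantee and not with Greedy on each particular language.

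The proof treats representations only as names, so Theorem~\ref{thm-teach} can also be applied with concepts in their place. Teacher and learner may then use different languages for the same class, each ordering the concepts by their first appearance in its own language. If these two orders are $(\ell,\alpha)$-close, the learner recovers a representation of the target concept. This variant requires each party to recognize its own synonyms.

Three questions remain. The first is whether the factor $\eta(4\ell)^{c_0}$ between Theorems~\ref{thm-lower} and~\ref{thm-teach} can be replaced by a constant. The second is whether the bound can be attained efficiently, since our digits are maxima over walks through all views.

The third and most important is the case $\alpha=1$, where ranks agree only up to a constant factor. It arises when there are exponentially many representations of each size and the two parties agree on sizes up to a constant number of bits. It also corresponds to the general compression problem of \cite{hs}, which we do not settle. In that case the sets $A_t(f)$ can grow exponentially. Each round of \eqref{eq-thin} gains a factor of at most $q$ while enlarging the radius by $qn$, which is enough against polynomial growth but not against exponential growth. We do not know whether the size of the language must then matter.

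\end{document}
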